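\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CST}{C_{\rm ST}}
\newcommand{\Con}{C_{\rm on}}
\newcommand{\rmax}{r_{\rm max}}

\title{Convergence of Iterative Reweight-then-Optimize:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Reweight-then-Optimize (IRO) aligns a frozen language model by
repeatedly fitting a value function to its own samples and reweighting the
next-token distribution. Zhang et al.\ (2025) state a convergence bound for IRO
that assumes realizability and coverage of the optimal policy by the base model.
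Their proof uses this coverage for data generated by later iterates. We show that
this step cannot be justified: the theorem as printed is false, already for
responses of two tokens. We then prove the stated bound, with its stated
constants, under either of two amendments. The first keeps the algorithm and
measures coverage with respect to the policies that generate the data. Its proof
is a few lines of exponential weights on whole responses, together with a
one-paragraph regression lemma. The second keeps the original assumptions and the
on-policy data, and only caps the early step sizes. Both proofs start from the
same inequality, and the only result they import is Hoeffding's lemma.
\end{abstract}

\section{Introduction}

A language model whose weights are frozen can still be steered by reweighting its
next-token probabilities with a learned value function. The IRO method of Zhang et
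al.\ \cite{iro} iterates this idea. Their main theorem
\cite[Theorem~1]{iro} says that after $T$ rounds of $m$ samples each, some iterate
has suboptimality
\[
\tilde O\Big(\rmax H\sqrt{\log \CST/T}+\rmax H\sqrt{\CST\log|\F|/m}\Big).
\]
Here $H$ is the response length, $\rmax$ bounds the reward, $\F$ is the class of
value functions, and $\CST$ measures how well the base model covers the optimal
policy.

The proof in \cite{iro} works one state at a time. It combines the performance
difference lemma, a three-point identity for the KL divergence, the inequalities
of Pinsker and H\"older, a lemma bounding KL divergence by concentrability, and a
least-squares theorem quoted from \cite{hybrid}. It also has a gap. The regression
in round $t$ is accurate on samples from the $t$-th iterate, but the proof treats
it as accurate on samples from the base model.

\medskip
\noindent\textbf{Research Question and Contributions.} We therefore ask:

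\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}\centering
When does the convergence bound for IRO hold, and how little is needed to prove it?
\end{minipage}}
\end{center}

Our answer follows the probability of a whole response instead of one divergence
per state. It has three parts.

\smallskip
\noindent\textbf{(1)} For the algorithm and step sizes of \cite{iro}, we give a
short, self-contained proof of the bound, with the coverage factor in the
statistical term taken over the sampling policies (Theorem~\ref{thm}(a)).

\smallskip
\noindent\textbf{(2)} We show that the printed statement, in which that factor
refers to the base model only, is false (Proposition~\ref{prop}). Some amendment
is thus unavoidable, and larger constants do not suffice.

\smallskip
\noindent\textbf{(3)} We show that the printed bound does hold under the printed
assumptions once the first $2T/\log^2T$ step sizes are capped
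(Theorem~\ref{thm}(b)). This takes about one more page and is not needed for (1).

\smallskip
Appendix~\ref{app:related} discusses earlier work and the origin of each idea.

\section{Preliminaries and Problem Formulation}

\textbf{Token-level MDP.} We use the model of \cite{iro}. A prompt $x$ is drawn
from a distribution $\mu$ on a finite set, and a policy appends tokens
$a_1,\dots,a_H$ from a finite vocabulary. The states are the prefixes
$s_h=[x,a_1,\dots,a_{h-1}]$. We identify the trajectory $\tau$ with $s_{H+1}$. It
receives a single outcome reward $r(\tau)$.

Let $P^\pi$ be the law of $\tau$ under a policy $\pi$, and let $V^\pi(s)$ be the
expected reward when $\pi$ completes the prefix $s$. Transitions are
deterministic, so $Q^\pi(s_h,a_h)=V^\pi(s_{h+1})$, where
$V^\pi(s_{H+1})=r(\tau)$. Along every trajectory, therefore,
\begin{equation}\label{eq:telescope}
\sum_{h=1}^H\big(Q^\pi(s_h,a_h)-V^\pi(s_h)\big)=r(\tau)-V^\pi(x).
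\end{equation}

\noindent\textbf{Policy Optimization.} The objective is
$J(\pi)=\E_{x\sim\mu}V^\pi(x)$, and $\pi^*$ is a maximizer over all policies. We
write $\langle\pi,f\rangle_s=\sum_a\pi(a|s)f(s,a)$ and $z_+=\max\{z,0\}$.
Logarithms are natural, and $0/0=0$.

\section{The IRO Algorithm}\label{sec:algo}

We study the iteration analyzed in \cite[Appendix~C]{iro}. As there, samples come
exactly from the reweighted policy; the beam search used in practice is not part
of the analysis. Start from $\hat\pi_0=\pi_{\rm base}$ and perform two steps for
$t=0,\dots,T-1$.

\medskip
\noindent\textbf{Value Function Estimation.} Draw a sample $\mathcal D_{t+1}$ of
$m$ independent trajectories from $\hat\pi_t$, and choose any
\begin{equation}\label{eq:ls}
\hat Q_t\in\arg\min_{f\in\F}\sum_{\tau\in\mathcal D_{t+1}}\sum_{h=1}^H
\big(f(s_h,a_h)-r(\tau)\big)^2 .
\end{equation}

\noindent\textbf{Reweighting.} At every state, set
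\begin{equation}\label{eq:update}
\hat\pi_{t+1}(a|s)\propto\hat\pi_t(a|s)\exp\big(\hat Q_t(s,a)/\beta_t\big).
\end{equation}

We abbreviate $P^{\hat\pi_t},V^{\hat\pi_t},Q^{\hat\pi_t}$ to $P_t,V_t,Q_t$, and
$P^{\pi^*}$ to $P_*$. Expectations under $P_t$ and $P_*$ are written $\E_t$ and
$\E_*$.

\section{Theoretical Analysis}

\subsection{Performance Analysis of IRO}

The two assumptions are those of \cite{iro}.

\begin{assumption}[Bounded, realizable class]\label{as:class}
The class $\F$ is finite, its members take values in $[0,\rmax]$, and $Q_t\in\F$
in every round.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:cover}
$\CST:=\max_\tau P_*(\tau)/P_0(\tau)<\infty$.
\end{assumption}

In \cite{iro}, $\CST$ is the largest ratio of state-action visitation measures
over all steps $h$. This is the same number, because the visitation measure at
step $H$ is the law of $\tau$ and the earlier ones are its marginals. If $\CST=1$
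the base policy is optimal, so we take $\CST>1$. For $T\ge2$ and
$\delta\in(0,1)$, put
\[
\omega=\sqrt{\frac{2\log\CST}{\rmax^2\log T}},\qquad
B(c)=2\rmax H\sqrt{\frac{\log T\log\CST}{T}}
+2\rmax H\sqrt{\frac cm\log\frac{T|\F|}{\delta}} .
\]
Theorem~1 of \cite{iro} asserts that with $\beta_t=\sqrt{t+1}/\omega$, some
iterate is $B(\CST)$-optimal with probability at least $1-\delta$. We prove the
following.

\begin{theorem}\label{thm}
Run the iteration of Section~\ref{sec:algo} under Assumptions~\ref{as:class}
and~\ref{as:cover}.
\begin{enumerate}
\item[(a)] Let $\beta_t=\sqrt{t+1}/\omega$. With probability at least $1-\delta$,
\[
\min_{0\le t<T}\big(J(\pi^*)-J(\hat\pi_t)\big)\le B(\Con),
\qquad\text{where}\quad
\Con=\max_{0\le t<T}\max_\tau\frac{P_*(\tau)}{P_t(\tau)} .
\]
In particular, the bound is $B(\CST)$ if the sampling policies cover $\pi^*$ as
well as the base policy does.
\item[(b)] Let $\beta_t=\sqrt{\max\{t+1,\;2T/\log^2T\}}\,/\omega$. With
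probability at least $1-\delta$,
\[
\min_{0\le t<T}\big(J(\pi^*)-J(\hat\pi_t)\big)\le B(\CST).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. By \eqref{eq:telescope}, one round
multiplies the probability of a response by about
$\exp\big((r(\tau)-V_t(x))/\beta_t\big)$. Optimal responses start with probability
at least $1/\CST$ and cannot exceed probability one, so $V_t$ cannot stay far
below the optimum for long. This gives (a). For (b), we apply the same growth
estimate to all responses above a reward threshold. The regression error then
appears only under the policy that generated the data.

\begin{remark}
The constants in $B$ are those of the statement in \cite{iro}. The derivation
given there ends with a statistical term that is more than $16$ times larger.
\end{remark}

\subsection{Necessity of an Amendment}

The proof in \cite[Appendix~C]{iro} applies a least-squares guarantee to samples
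from $\hat\pi_t$, records the conclusion as an expectation under the initial
policy, and then invokes Assumption~\ref{as:cover}. The next result, proved in
Appendix~\ref{app:prop}, shows that the schedule of (a) cannot be combined with
the bound of (b).

\begin{proposition}\label{prop}
Fix $\delta\in(0,1)$. For every large $T$ there are a sample size $m$ and an
instance with one prompt, $H=2$ and $\rmax=1$ that satisfies
Assumptions~\ref{as:class} and~\ref{as:cover} and has the following property. With
$\beta_t=\sqrt{t+1}/\omega$, and however ties in \eqref{eq:ls} are broken,
\[
B(\CST)\to0
\quad\text{and}\quad
\Pr\Big[\min_{0\le t\le T}\big(J(\pi^*)-J(\hat\pi_t)\big)\ge\tfrac14\Big]\to1
\qquad\text{as }T\to\infty .
\]
\end{proposition}

The cause is the first step, which is large when $\log\CST\gg\log T$. It can
suppress a first token that the base model rarely completes well. That token is
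then never sampled again, so its improved value is never learned.

\section{Conclusion}

The convergence bound for IRO follows from one inequality on the probability of a
whole response. With the original step sizes, coverage by the base model is not
enough, and the bound holds with the coverage of the sampling policies. With the
early steps capped, coverage by the base model suffices.

\appendix

\section{Related Work}\label{app:related}

\subsection{Natural Policy Gradient and Exponential Weights}
The update \eqref{eq:update} is natural policy gradient \cite{kakade} with an
estimated critic. Its standard analysis runs exponential weights at each state and
joins the results with the performance difference lemma
\cite{kl,evendar,agarwal}. The proof in \cite{iro} follows the version of Chang et
al.\ \cite{drpo}. Their algorithm resets to states drawn from the base model, which
is why coverage by the base model is the appropriate assumption for them.

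Our proof of Theorem~\ref{thm}(a) is the textbook exponential-weights argument
\cite[Chapter~2]{cbl}, run once on whole responses. Lemma~\ref{lem:ls} uses the
usual exponential-moment method for the squared loss (see \cite{fast}).
Lemma~\ref{lem:mono} is an inexact form of the monotone improvement of natural
policy gradient \cite{agarwal,barua}.

\subsection{From Tokens to Responses}
Identity \eqref{eq:telescope} is the deterministic case of the performance
difference lemma. Similar telescoping for language models appears in
\cite{rafailov}. Song et al.\ \cite{bpo} use it to write exact token-level mirror
descent as an identity between response probabilities, from which they derive a
training loss. Our inequality \eqref{eq:key} is that identity with a critic error
added and the normalizers bounded by Hoeffding's lemma.

\subsection{Coverage under On-policy Sampling}
Huang et al.\ \cite{huang} show that REINFORCE can destroy the coverage of the
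base model, and call this coverage collapse. Treating a whole response as one
action, they also prove that approximate mirror descent with on-policy samples
admits guarantees in terms of the coverage of the base model alone. Kim et al.\
\cite{kim} study how coverage improves in on-policy preference learning.

The phenomena behind Proposition~\ref{prop} and Theorem~\ref{thm}(b) are thus
known in other settings, and we claim no priority for them. Our statements concern
the per-token update with a least-squares critic. The potential $\E(r-b)_+$ used
for part (b) is the expected excess familiar from conditional value-at-risk
\cite{cvar}.

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\textbf{The instance.} Write $S_t=\omega\sum_{i<t}(i+1)^{-1/2}$. Choose
$\omega\in[T^{1/4},2T^{1/4}]$ such that $e^{S_t/3}$ is irrational for
$1\le t\le T$. This excludes only countably many values. Set
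\[
C=T^{\omega^2/2},\qquad p=T/C,\qquad m=\lceil TC\rceil .
\]
The vocabulary is $\{0,1\}$, and the rewards are
\[
r(00)=\tfrac13,\qquad r(01)=\tfrac23,\qquad r(10)=0,\qquad r(11)=1 .
\]
The base policy starts with token $1$ with probability $p$. It follows $1$ by $1$
with probability $1/T$, and follows $0$ by a uniform token. The optimal policy
outputs $11$. Hence $\CST=C$, and $\omega=\sqrt{2\log C/\log T}$ is the prescribed
value.

\medskip
\noindent\textbf{The function class.} Every $f\in\F$ will equal $r$ at the second
step, so $f$ is described by the pair $(f(x,0),f(x,1))$. The second-token
distributions then do not depend on the data, and $Q_t$ is the deterministic pair
\[
(u_t,v_t)=\Big(\frac13+\frac13\cdot\frac{e^{S_t/3}}{1+e^{S_t/3}},\;
\frac{e^{S_t}}{e^{S_t}+T-1}\Big).
\]
Here $v_0=1/T$. For $t\ge1$ and large $T$, $u_t$ is irrational and $v_t\ge1/2$.
Let $\F$ consist of these pairs for $0\le t\le T$, together with the
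\emph{decoys} $(\frac13+\frac j{3k},\,0)$ for integers $1\le k\le m$ and
$0\le j\le k$. Then Assumption~\ref{as:class} holds in every run. Both $\log C$ and
$\log|\F|$ are $O(\sqrt T\log T)$, and $C/m\le1/T$. Thus $B(C)\to0$.

\medskip
\noindent\textbf{The run.} In a given round, let $n_a$ be the number of samples
that start with $a$, and let $\bar r_a$ be their mean reward. Up to an additive
constant, the loss of a pair $(u,v)$ is
\[
n_0(u-\bar r_0)^2+n_1(v-\bar r_1)^2,
\]
where a term with $n_a=0$ is omitted. Some decoy makes the first term zero. This
decoy strictly beats every $(u_i,v_i)$ with $i\ge1$ in two cases:
\begin{itemize}
\item if $n_1=0$, because $\bar r_0$ is rational and $u_i$ is not;
\item if $n_1\ge1$ and $\bar r_1<1/4$, because $v_i\ge1/2$.
\end{itemize}
Call a round \emph{pessimistic} if one of these cases occurs. In such a round the
selected pair has $u\ge1/3$ and $v\le1/T$. So for $T\ge12$ the odds of starting
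with $1$ are multiplied by at most $e^{-1/(4\beta_t)}$.

In round $0$, given any $n_1\ge1$, the mean of $\bar r_1$ is $1/T$. By Markov's
inequality this round is pessimistic with probability at least $1-4/T$. If $t\ge1$
and all earlier rounds were pessimistic, then
$\hat\pi_t(1|x)\le2pe^{-\omega/4}$. Round $t$ then has $n_1\ge1$ with conditional
probability at most $2mpe^{-\omega/4}\le4T^2e^{-\omega/4}$. Hence all rounds are
pessimistic with probability at least
\[
1-4/T-4T^3e^{-\omega/4}\longrightarrow1 .
\]
On this event $J(\hat\pi_t)\le\frac23+p\le\frac34$ for all $0\le t\le T$, while
$J(\pi^*)=1$. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

Dividing $r$, $\F$ and $\beta_t$ by $\rmax$ does not change the iterates, so let
$\rmax=1$. Note that $r(\tau)=Q_0(s_H,a_H)\in[0,1]$. Write
\[
C=\CST,\quad \eta_t=\frac1{\beta_t},\quad S_t=\sum_{i<t}\eta_i,\quad
\alpha=\sqrt{\frac{\log T\log C}{T}},\quad
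\varepsilon=H\sqrt{\frac1m\log\frac{T|\F|}{\delta}} .
\]
Then $B(c)=2H\alpha+2\sqrt c\,\varepsilon$ and
$\omega\sqrt T=\sqrt2\,(\log C)/\alpha$. With $\Delta_t=\hat Q_t-Q_t$, define
\[
\xi_t(\tau)=\sum_{h=1}^H\big(\Delta_t(s_h,a_h)-\langle\hat\pi_t,\Delta_t\rangle_{s_h}\big),
\qquad
D_t(x)=\E_t\Big[\sum_{h=1}^H\Delta_t(s_h,a_h)^2\,\Big|\,x\Big].
\]
Under $P_t$ the summands of $\xi_t$ are martingale differences, so they are
orthogonal. On the event of Lemma~\ref{lem:ls}, which has probability at least
$1-\delta$, we therefore have
\begin{equation}\label{eq:err}
\E_t[\xi_t^2\,|\,x]\le D_t(x)
\quad\text{and}\quad
\E_{x\sim\mu}D_t(x)\le\varepsilon^2
\qquad(0\le t<T).
\end{equation}
We fix a run in this event. The rest of the proof is deterministic.

\medskip
\noindent\textbf{The basic inequality.} By Hoeffding's lemma
(Lemma~\ref{lem:hoeffding}), the normalizing constant in \eqref{eq:update} is at
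most $\exp(\eta_t\langle\hat\pi_t,\hat Q_t\rangle_s+\eta_t^2/8)$. Multiply
\eqref{eq:update} along a trajectory, substitute $\hat Q_t=Q_t+\Delta_t$, and apply
\eqref{eq:telescope}. This gives
\begin{equation}\label{eq:key}
P_{t+1}(\tau)\ge P_t(\tau)\,
\exp\Big(\eta_t\big(r(\tau)-V_t(x)+\xi_t(\tau)\big)-\frac{H\eta_t^2}{8}\Big).
\end{equation}

\subsection{Part (a)}

Iterate \eqref{eq:key} from $P_0\ge P_*/C$ and sum over $\tau$. Since $P_T$ has
total mass one, Jensen's inequality gives
\begin{equation}\label{eq:regret}
\sum_{t<T}\eta_t\big(J(\pi^*)-J(\hat\pi_t)+\E_*\xi_t\big)
\le\log C+\frac H8\sum_{t<T}\eta_t^2 .
\end{equation}
By \eqref{eq:err}, $(\E_*\xi_t)^2\le\E_*\xi_t^2\le\Con\,\varepsilon^2$. Also
$S_T\ge\omega\sqrt T$, and $\sum_{t<T}\eta_t^2\le\omega^2(1+\log T)\le6\log C$
because $T\ge2$. Dividing \eqref{eq:regret} by $S_T$ yields
\[
\min_{0\le t<T}\big(J(\pi^*)-J(\hat\pi_t)\big)
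\le\Big(1+\frac{3H}4\Big)\frac{\alpha}{\sqrt2}+\sqrt{\Con}\,\varepsilon
\le B(\Con).
\]
This proves (a). \qed

\begin{remark}
Inequality \eqref{eq:regret} holds for arbitrary estimates with values in $[0,1]$,
however the data are collected. The quantity $-\E_*\xi_t$ is exactly the term
$\epsilon_2(t)$ of \cite[Appendix~C]{iro}. So under any hypothesis that validates
the bound used there for $\epsilon_2(t)$, inequality \eqref{eq:regret} replaces
the remainder of that proof.
\end{remark}

\subsection{Part (b)}

Now $\eta_t=\min\{\omega/\sqrt{t+1},\,\alpha\}$. Since $P_0\ge P_*/C$, the base
policy has suboptimality at most $1-1/C\le\min\{1,\sqrt{\log C}\}$. This proves the
claim if $B(C)\ge1$, and also if $T\le4$, since then $2\alpha\ge\sqrt{\log C}$.

So assume $T\ge5$, $H\alpha\le\frac12$ and $\sqrt C\varepsilon\le\frac12$. Then
$\omega/\sqrt T=\sqrt2\alpha/\log T\le\alpha$, so again $S_T\ge\omega\sqrt T$. Put
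\[
\gamma=\max\{\sqrt2\,\alpha,\ \sqrt C\varepsilon\},\qquad w_t=e^{-\gamma S_t},
\]
and let $n$ be the first index with $w_n\le C^{-2}$. Since $\gamma S_T\ge2\log C$,
we have $1\le n\le T$. We show that $\hat\pi_{n-1}$ satisfies the bound.

For a prompt $x$ with $\mu(x)>0$, let $V^*(x)$ be the largest reward of a response
to $x$. By optimality, $\pi^*$ attains this reward almost surely. Define
\[
b(x)=\max_{t<n}V_t(x)+\gamma+\frac{H\alpha}8,
\qquad
g(x)=\big(V^*(x)-b(x)\big)_+ .
\]
Then $J(\pi^*)\le\E_\mu b+\E_\mu g$.

\medskip
\noindent\textbf{Bounding the term $\E_\mu b$.} By Lemma~\ref{lem:mono} and
$H\eta_t\le\frac12$,
\[
\max_{t<n}V_t(x)\le V_{n-1}(x)+\frac{\sqrt e}4\sum_{t<n-1}\eta_tD_t(x).
\]
The choice of $n$ gives $S_{n-1}\le2(\log C)/\gamma$. Hence, by \eqref{eq:err},
\begin{equation}\label{eq:b}
\E_\mu b\le J(\hat\pi_{n-1})+\gamma+\frac{H\alpha}8
+\frac{\varepsilon^2}{4\gamma}\cdot2\sqrt e\,\log C .
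\end{equation}

\noindent\textbf{Bounding the term $\E_\mu g$.} Fix $x$, and let
$\phi=(r-b(x))_+$ and $F_t=\E_t[\phi\,|\,x]$. Assumption~\ref{as:cover} gives
$F_0\ge g(x)/C$, and $\phi\le g(x)$ gives $F_n\le g(x)$.

Let $t<n$. Wherever $\phi>0$, we have $r-V_t(x)-H\eta_t/8\ge\gamma+\phi$. Moreover,
\[
\phi\,e^{\eta_t(\phi+\xi_t)}\ \ge\ \phi+\eta_t\,\phi\,(\phi+\xi_t)
\ \ge\ \phi-\frac{\eta_t}4\xi_t^2 .
\]
Multiplying \eqref{eq:key} by $\phi$ and summing over the responses to $x$ thus
gives
\[
F_{t+1}\ge e^{\gamma\eta_t}\Big(F_t-\frac{\eta_t}4D_t(x)\Big).
\]
Multiply by $w_{t+1}$ and sum over $t<n$:
\[
\Big(\frac1C-w_n\Big)g(x)\le F_0-w_nF_n\le\frac14\sum_{t<n}w_t\eta_tD_t(x).
\]
The inequality $z\le(1+z)(1-e^{-z})$ at $z=\gamma\eta_t$ gives
$\gamma w_t\eta_t\le(1+\alpha\gamma)(w_t-w_{t+1})$. Averaging over $x$, and using
\eqref{eq:err} and $w_n\le C^{-2}$, we obtain
\begin{equation}\label{eq:g}
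\E_\mu g\le\frac{\varepsilon^2}{4\gamma}\,(1+\alpha\gamma)\,\frac{1-w_n}{1/C-w_n}
\le\frac{\varepsilon^2}{4\gamma}\,(1+\alpha\gamma)(C+1).
\end{equation}

\noindent\textbf{Combining the bounds.} We have $\alpha\gamma\le0.36$ and
$\log C\le C/e$, so
\[
(1+\alpha\gamma)(C+1)+2\sqrt e\,\log C\le2.72\,C+1.22\,C\le4C .
\]
Adding \eqref{eq:b} and \eqref{eq:g} gives
\[
J(\pi^*)-J(\hat\pi_{n-1})
\le\gamma+\frac{H\alpha}8+\frac{C\varepsilon^2}{\gamma}
\le\Big(\sqrt2+\frac H8\Big)\alpha+2\sqrt C\varepsilon
\le B(C).
\]
This proves (b). \qed

\section{Auxiliary Lemmas}

We keep the notation and normalization of Appendix~\ref{app:thm}. Part (a) uses
only the first lemma.

\begin{lemma}[Least squares]\label{lem:ls}
With probability at least $1-\delta$, $\E_{x\sim\mu}D_t(x)\le\varepsilon^2$ for all
$0\le t<T$.
\end{lemma}

\begin{proof}
Condition on the rounds before $t$, and fix $f\in\F$. For $\tau\sim P_t$, put
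$z_h=(f-Q_t)(s_h,a_h)\in[-1,1]$ and $d=\E_t\sum_hz_h^2$. The loss of $f$ on $\tau$
exceeds that of $Q_t$ by $X=\sum_hX_h$, where
\[
X_h=z_h^2-2z_h\big(r(\tau)-Q_t(s_h,a_h)\big).
\]
Since $Q_t\in\F$, the function $f$ can be selected only if the $m$ sampled copies
of $X$ have a nonpositive sum. We claim that this has probability at most
$(1-d/H^2)^m$. The lemma then follows by a union bound over $t$ and over the $f$
with $d>\varepsilon^2$, because $e^{-m\varepsilon^2/H^2}=\delta/(T|\F|)$.

The last step has no noise, so $X_H=z_H^2$. If $H=1$, the claim follows from
$\Pr[z_1=0]\le1-d$. Let $H\ge2$. Given $(s_h,a_h)$, the reward lies in $[0,1]$ and
has mean $Q_t(s_h,a_h)$. Lemma~\ref{lem:hoeffding} and $z_h^2\le1$ give
\[
\E_t\big[e^{-X_h}\,\big|\,s_h,a_h\big]\le e^{-z_h^2/2}\le1-\tfrac38z_h^2,
\qquad
e^{-2X_H}\le1-\tfrac34z_H^2 .
\]
With $N=2H-1$, convexity of the exponential yields
\[
\E_t\,e^{-2X/N}\le\frac2N\sum_{h<H}\E_t\,e^{-X_h}+\frac1N\,\E_t\,e^{-2X_H}
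\le1-\frac{3d}{4N}\le1-\frac d{H^2}.
\]
The claim follows from independence and Markov's inequality.
\end{proof}

\begin{lemma}[Approximate improvement]\label{lem:mono}
For every prompt $x$, we have
$V_{t+1}(x)\ge V_t(x)-\frac14\eta_te^{H\eta_t}D_t(x)$.
\end{lemma}

\begin{proof}
Fix a state $s$. For $0\le\lambda\le\eta_t$, let
$p_\lambda(a|s)\propto\hat\pi_t(a|s)e^{\lambda\hat Q_t(s,a)}$. Since
$0\le\hat Q_t\le1$, we have $p_\lambda\le e^{\eta_t}\hat\pi_t$. With variances and
covariances taken over $a\sim p_\lambda(\cdot|s)$,
\[
\frac{d}{d\lambda}\langle p_\lambda,Q_t\rangle_s
=\mathrm{Cov}(Q_t,\,Q_t+\Delta_t)
=\mathrm{Var}\big(Q_t+\tfrac12\Delta_t\big)-\tfrac14\mathrm{Var}(\Delta_t)
\ge-\tfrac14e^{\eta_t}\langle\hat\pi_t,\Delta_t^2\rangle_s .
\]
Integrating over $\lambda$ gives
$\langle\hat\pi_{t+1},Q_t\rangle_s-V_t(s)
\ge-\frac14\eta_te^{\eta_t}\langle\hat\pi_t,\Delta_t^2\rangle_s$.
Now average \eqref{eq:telescope}, with $\pi=\hat\pi_t$, under
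$P_{t+1}(\cdot\,|\,x)$:
\[
V_{t+1}(x)-V_t(x)\ge-\tfrac14\eta_te^{\eta_t}
\sum_{h=1}^H\E_{t+1}\big[\langle\hat\pi_t,\Delta_t^2\rangle_{s_h}\,\big|\,x\big].
\]
Each prefix $s_h$ is at most $e^{(H-1)\eta_t}$ times as likely under
$\hat\pi_{t+1}$ as under $\hat\pi_t$. So the sum is at most
$e^{(H-1)\eta_t}D_t(x)$.
\end{proof}

\section{Technical Lemma}

\begin{lemma}[Hoeffding's lemma \cite{hoeffding}; see also
{\cite[Lemma~A.1]{cbl}}]\label{lem:hoeffding}
If a random variable $Y$ takes values in $[0,1]$, then
$\E\,e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for every real $\lambda$.
\end{lemma}

\end{document}
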